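# SELECTION AND EQUILIBRIUM THEOREMS FOR INTERVAL SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Since the work of Wu [25] it has been known that v. Neumann's minimax theorem rests on connectedness rather than on linear structure. In an *interval space* any two points are joined by a prescribed connected set, and nothing else is required. Extending a result of Stachó [19], Kindler and Trost showed that this is enough.

THEOREM A (Kindler–Trost [13]). *Let X and Y be interval spaces, X compact. If* $a\colon X\times Y\to\mathbf R$ *is such that every* $a(\cdot,y)$ *and every* $-a(x,\cdot)$ *is quasiconcave and upper semicontinuous, then* $\sup_x\inf_y a(x,y)=\inf_y\sup_x a(x,y)$.

See König [14] for a further generalization. For games which are not zero-sum the basic result is the following.

THEOREM B (Debreu [3], Fan [6], Glicksberg [8]). *Let* $X_1,\dots,X_n$ *be nonvoid compact convex subsets of Hausdorff locally convex spaces. If each* $a_i\colon X_1\times\dots\times X_n\to\mathbf R$ *is continuous and quasiconcave in the i-th variable, then the game has an equilibrium.*

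This fails for interval spaces, even for the circle (Example 6.3). The usual nonlinear versions of Theorem B, and of the fixed point and selection theorems behind it, therefore assume more. One group of results postulates homotopically trivial convex sets, or suitable continuous maps on simplexes [7], [10], [11], [12]. Another group keeps connectedness but postulates separation by half-spaces [17], [22], [23]. The central result of the second group extends Michael's selection theorem [16]. (The terminology is explained in Section 2.)

THEOREM C (van de Vel [22]). *Let X be a metric space with a uniform convexity such that*

(a) *convex sets are connected,*

(b) *convex hulls of finite sets are compact,*

(c) *any two disjoint convex sets are contained in complementary convex sets.*

*Then every lower semicontinuous map from a paracompact space into the nonvoid complete convex subsets of X has a continuous selection.*

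Horvath [11] obtained a selection theorem without (b) and (c) by requiring instead that the hulls of finite sets be homotopically trivial.

We shall show that neither half-spaces nor homotopy assumptions are needed here: connectedness of the convex sets forces connectedness in all dimensions. Our results are as follows.

(I) *Theorem C holds without* (b) *and* (c), and every nonvoid complete convex set is then an absolute retract (Theorem 4.2). This follows from a more general theorem on convex sets which can be shrunk in small steps (Theorem 4.1).

(II) For compact spaces we dispense with uniformity and locate the obstruction exactly. Call a closed convex set *critical* if it is isolated among its closed convex subsets and is not the union of two smaller ones. *In a compact metrizable locally convex interval space, all nonvoid closed convex sets are absolute retracts if and only if the critical ones are contractible* (Theorem 5.3). Kakutani's theorem then holds. Without metrizability we obtain the KKM theorem and Theorem B, provided the space is compact Hausdorff, hulls of a bounded number of nearby points are small, and all critical sets are singletons (Corollary 5.5, Theorem 6.2).

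(III) *For continuous payoffs which are strictly quasiconcave in the player's own variable, Theorem B holds in all compact Hausdorff interval spaces* (Theorem 6.2).

The proof of (I) and (II) is an induction on the dimension, carried out for all convex sets at once. A sphere in a convex set is dragged along while the set shrinks. This fills the sphere up to small holes. Each hole lies in a small convex set, so the procedure can be repeated, and in the limit the holes disappear.

In dimension zero this resembles Menger's construction of segments [15]. Approximation by slightly discontinuous maps is a known device of selection theory (see [18; Section 3]). An earlier passage from connected intersections to acyclicity, for closed relations, is due to Wallace [24].

## 2. Preliminaries

**2.1. Hull systems.** A system $\mathscr Q$ of subsets of a nonvoid set $X$ is a *hull system* if it contains $X$ and is closed under arbitrary intersections. Every convexity in the sense of [13], [22] is a hull system. The *nonvoid* members of $\mathscr Q$ will be called *convex*. For $A\neq\emptyset$, $\operatorname{co}A$ denotes the least convex set containing $A$. A function $f\colon X\to\mathbf R$ is *quasiconcave* if every nonvoid level set $\{f\ge\alpha\}$ is convex.

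If $X$ is a topological space, we say that $\mathscr Q$

is *connected* (*closed*), if every convex set is connected (closed),

is *locally convex*, if every point has a base of convex neighbourhoods,

has *small hulls*, if for every $p\in\mathbf N$, $x\in X$ and every neighbourhood $U$ of $x$ there is a neighbourhood $V$ of $x$ with $\operatorname{co}\{x_1,\dots,x_p\}\subset U$ for all $x_1,\dots,x_p\in V$.

Now let $d$ be a pseudometric on $X$, and put $U_\delta(A)=\{x\in X\colon \operatorname{dist}(x,A)<\delta\}$. We say that $\mathscr Q$

has *d-small hulls*, if for all $p\in\mathbf N$, $\varepsilon>0$ there is a $\delta>0$ such that $|A|\le p$ and $\operatorname{diam}A<\delta$ imply $\operatorname{diam}\operatorname{co}A<\varepsilon$,

is *uniformly locally convex*, if here $\delta$ can be chosen independently of $p$,

is *uniform* (compare [22]), if singletons are convex and for every $\varepsilon>0$ there is a $\delta>0$ with $\operatorname{co}U_\delta(C)\subset U_\varepsilon(C)$ for all convex $C$.

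Each of the last three properties implies the preceding one.

We write $\widehat X$ for the completion of the metric quotient of $(X,d)$. A point of $X$ and its image in $\widehat X$ are denoted by the same letter, and $\widehat A$ is the closure of the image of $A\subset X$. We abbreviate $\widehat{\operatorname{co}A}$ to $[A]$.

A nonvoid space is *homotopically trivial* if every continuous map from a sphere $S^j$, $j\ge0$, into it extends continuously to the ball $B^{j+1}$. A nonvoid metric space is an *absolute retract* if every continuous map into it from a closed subset of a metric space extends continuously to the whole space. A set-valued map $\Phi$ is *lower semicontinuous* if $\{z\colon\Phi(z)\cap G\ne\emptyset\}$ is open for every open $G$. Paracompact spaces are assumed to be Hausdorff. Finally, $\Delta_p=\{\lambda\in[0,1]^p\colon\sum\lambda_l=1\}$.

**2.2. Interval spaces.** Following [13], an *interval space* is a nonvoid topological space $X$ with a connected set $\langle x,y\rangle\supset\{x,y\}$ assigned to each pair $(x,y)$. The sets $C$ which contain $\langle x,y\rangle$ whenever $x,y\in C$ form a connected hull system $\mathscr C_I(X)$. Its closed members form a closed connected hull system $\mathscr K_I(X)$; this is the system meant in (II). A quasiconcave $f$ is *strictly quasiconcave* if

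$$f(z)>\min\{f(x),f(y)\}\quad\text{for all } x\ne y,\ z\in\langle x,y\rangle-\{x,y\}.$$

REMARK 2.1. If $X$ is Hausdorff and $x\neq y$, then $x$ is not isolated in the connected set $\langle x,y\rangle$. Hence $x$ lies in the closure of $\langle x,y\rangle-\{x,y\}$.

EXAMPLE 2.2 (nonexpansive intervals). Let $X$ be a metric interval space with $\langle x,x\rangle=\{x\}$. Suppose that the Hausdorff distance of $\langle x,y\rangle$ and $\langle x',y'\rangle$ never exceeds $\max\{d(x,x'),d(y,y')\}$. Then $U_\delta(C)$ is convex for convex $C$, so $\mathscr C_I(X)$ is uniform. The intervals are not required to be compact, convex or pathwise connected.

EXAMPLE 2.3 (the circle). Let $X=\mathbf R/\mathbf Z$ with the arc metric. Let $\langle x,y\rangle$ be $X$ for antipodal points, and the shortest arc otherwise. Then the closed convex sets are $X$ and the closed arcs of length less than $1/2$. The system $\mathscr K_I(X)$ is uniformly locally convex, but not uniform.

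EXAMPLE 2.4 (the slit circle). Represent the points of $X=\mathbf R/\mathbf Z$ by $[0,1)$. For $x,y\in(0,1)$ let $\langle x,y\rangle$ be the ordinary segment. Put $\langle0,0\rangle=\{0\}$ and $\langle0,y\rangle=\langle y,0\rangle=X$ for $y\neq0$. The closed convex sets are $X$, $\{0\}$, and the compact subintervals of $(0,1)$. Here hulls are not small.

## 3. Filling of spheres

Throughout this section $(X,d)$ is a pseudometric space, $\mathscr Q$ is a hull system with $d$-small hulls, and $k\ge0$ is an integer. We write $S=S^k$ and $B=B^{k+1}$. Our induction hypothesis is

$(H_k)$ *For every convex C and* $0\le j<k$, *every continuous map* $S^j\to\widehat C$ *extends to a continuous map* $B^{j+1}\to\widehat C$.

Thus $(H_0)$ is vacuous.

Let $\varphi$ map the vertices of a simplicial complex $K$ into $X$. For a simplex $\sigma$ we denote by $\varphi(\sigma)$ the set of images of its vertices. A continuous map $s$ from $K$, or from a subcomplex, into $\widehat X$ is *carried by* $\varphi$ if $s(\sigma)\subset[\varphi(\sigma)]$ for every simplex $\sigma$ of its domain. The first lemma is standard (compare [10]).

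LEMMA 3.1. a) *If* $(H_k)$ *holds, then there is a map on the k-skeleton of K which is carried by* $\varphi$.

b) *Let* $(H_k)$ *hold for all k. Let* $(\beta_v)$ *be a locally finite partition of unity on a space Z, and let* $x_v\in X$. *Then there is a continuous* $h\colon Z\to\widehat X$ *with* $h(z)\in[\{x_v\colon\beta_v(z)>0\}]$ *for all z.*

PROOF. a) Begin with $s(v)=\varphi(v)$. Suppose that $s$ is defined on the $(j-1)$-skeleton, $j\le k$. It maps the boundary of each $j$-simplex $\sigma$ into $[\varphi(\sigma)]$, and by $(H_k)$ it extends over $\sigma$ within this set.

b) Perform this construction in all dimensions on the complex of all finite sets of indices, with $\varphi(v)=x_v$. Compose the result with $z\mapsto(\beta_v(z))$, which locally is a continuous map into a single simplex.

Let $f\colon S\to\widehat C$ be continuous and $\eta>0$. An $\eta$-*filling of f in* $\widehat C$ is a map $g\colon B\to\widehat C$, possibly discontinuous, such that

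(i) $g=f$ on $S$, and $g$ is continuous at every point of $S$,

(ii) every point of $B$ has a neighbourhood whose image has diameter at most $\eta$.

The same notion is used for $(k+1)$-simplexes in place of $B$. A convex set $C$ is $(k,\eta)$-*fillable* if every continuous $f\colon S\to\widehat C$ has an $\eta$-filling in $\widehat C$.

REMARK 3.2. a) Let $f,f'\colon S\to\widehat C$ be continuous with $d(f(z),f'(z))<\eta$ for all $z$. If $f'$ has an $\eta$-filling $g'$ in $\widehat C$, then $f$ has one too. Indeed, put $g(z)=g'(2z)$ for $|z|\le1/2$ and $g(z)=f(z/|z|)$ otherwise. Condition (ii) holds for $|z|=1/2$ because $g'$ is continuous at the points of $S$.

b) Let $s$ be continuous on the $k$-skeleton of a locally finite complex of dimension $k+1$. Extend $s$ by an $\eta$-filling over each $(k+1)$-simplex. By (i) and local finiteness, the resulting map is continuous at every point of the $k$-skeleton. Hence it satisfies (ii) everywhere.

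LEMMA 3.3. *Assume* $(H_k)$. *For every* $\eta>0$ *there is a* $\delta=\delta(k,\eta)\in(0,\eta)$ *with the following property. Let D be convex and* $f\colon S\to\widehat X$ *continuous with* $\operatorname{dist}(f(z),D)<\delta$ *for all z. Then there are a triangulation K of S and a map* $\varphi$ *of its vertices into D such that*

$$(1)\qquad d(u,f(z))<\eta\quad\text{for all }\sigma\in K,\ z\in\sigma,\ u\in[\varphi(\sigma)].$$

*In particular, there is a continuous* $f'\colon S\to\widehat D$ *with* $d(f(z),f'(z))<\eta$ *for all z.*

PROOF. Choose $\delta<\eta/4$ such that $|A|\le k+1$ and $\operatorname{diam}A<3\delta$ imply $\operatorname{diam}[A]<\eta/2$. Take $K$ so fine that $\operatorname{diam}f(\sigma)<\delta$ for all $\sigma$. For each vertex $v$ choose $\varphi(v)\in D$ with $d(\varphi(v),f(v))<\delta$. Then $\operatorname{diam}\varphi(\sigma)<3\delta$, so the distance in (1) is less than $\eta/2+2\delta<\eta$. For $f'$ take a map carried by $\varphi$.

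The next lemma closes the induction.

LEMMA 3.4. *Assume* $(H_k)$. *If every convex set is* $(k,\eta)$-*fillable for every* $\eta>0$, *then* $(H_{k+1})$ *holds.*

PROOF. Let $C$ be convex and $f\colon S\to\widehat C$ continuous. Choose $0<\delta_n\le2^{-n}$ such that $|A|\le k+2$ and $\operatorname{diam}A<3\delta_n$ imply $\operatorname{diam}[A]<2^{-n}$. We construct $\delta_n$-fillings $g_n$ of $f$ in $\widehat C$ with

$$(2)\qquad d(g_{n+1}(z),g_n(z))\le3\cdot2^{-n}\quad\text{for all }z\in B.$$

The filling $g_1$ exists by assumption. Suppose that $g_n$ is given.

1. By (ii) and Lebesgue's covering lemma there is an $r>0$ such that $g_n$ maps sets of diameter less than $r$ onto sets of diameter at most $\delta_n$. Take a locally finite triangulation $K$ of the open ball $B-S$ with

$$\operatorname{diam}\sigma<\min\{r,\operatorname{dist}(\sigma,S)\}\quad\text{for all }\sigma\in K,$$

for instance by subdividing a decomposition into Whitney cubes. For each vertex $v$ choose $\varphi(v)\in C$ with

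$$d(\varphi(v),g_n(v))<\min\{\delta_n,\operatorname{dist}(v,S)\}.$$

Then $[\varphi(\sigma)]\subset\widehat C$ and $\operatorname{diam}[\varphi(\sigma)]<2^{-n}$ for all $\sigma\in K$.

2. On the $k$-skeleton of $K$ let $g_{n+1}$ be a map carried by $\varphi$. It maps the boundary of each $(k+1)$-simplex $\sigma$ into $[\varphi(\sigma)]$. The convex set $\operatorname{co}\varphi(\sigma)$ is $(k,\delta_{n+1})$-fillable, so we can extend $g_{n+1}$ over $\sigma$ by a $\delta_{n+1}$-filling in $[\varphi(\sigma)]$. On $S$ put $g_{n+1}=f$.

If $z\in\sigma\in K$ and $v$ is a vertex of $\sigma$, then both $g_{n+1}(z)$ and $\varphi(v)$ lie in $[\varphi(\sigma)]$. Hence

$$d(g_{n+1}(z),g_n(z))\le 2^{-n}+d(\varphi(v),g_n(v))+d(g_n(v),g_n(z))\le2^{-n}+2\delta_n,$$

which gives (2). By Remark 3.2 b), $g_{n+1}$ satisfies (ii) with $\eta=\delta_{n+1}$ at all points of $B-S$.

3. It remains to check continuity at a point $z\in S$. Let $z_l\to z$ with $z_l\in\sigma_l\in K$. As $\operatorname{diam}\sigma_l<|z_l-z|$, the vertices of $\sigma_l$ tend to $z$. Since $g_n$ is continuous at $z$, their images under $\varphi$ tend to $f(z)$. Each $\varphi(\sigma_l)$ has at most $k+2$ points, so $\operatorname{diam}[\varphi(\sigma_l)]\to0$, and therefore $g_{n+1}(z_l)\to f(z)$. Thus $g_{n+1}$ is a $\delta_{n+1}$-filling of $f$.

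4. By (2) and completeness, $(g_n)$ converges uniformly to a map $g\colon B\to\widehat C$ which extends $f$. For each $n$, every point of $B$ has a neighbourhood whose image under $g$ has diameter at most $\delta_n+12\cdot2^{-n}$. So $g$ is continuous.

The last lemma of this section is Dugundji's extension argument [4]; compare also [10].

LEMMA 3.5. *If* $\mathscr Q$ *is uniformly locally convex and* $(H_k)$ *holds for all k, then* $\widehat C$ *is an absolute retract for every convex C.*

PROOF. Let $F$ be a nonvoid closed subset of a metric space $(Z,e)$, and let $f\colon F\to\widehat C$ be continuous. On $Z-F$ take a locally finite partition of unity $(\beta_v)$ such that $\beta_v$ vanishes outside an open ball with centre $z_v\notin F$ and radius $r_v/2$, where $r_v=\operatorname{dist}(z_v,F)$. Choose $y_v\in F$ with $e(z_v,y_v)<2r_v$, and $x_v\in C$ with $d(x_v,f(y_v))<r_v$. Lemma 3.1 b) yields a continuous $h\colon Z-F\to\widehat C$.

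If $\beta_v(z)>0$ and $y\in F$, then $r_v<2e(z,y)$ and $e(y_v,y)<6e(z,y)$. So, as $z\to y$, the points $x_v$ with $\beta_v(z)>0$ tend to $f(y)$ uniformly in $v$. Uniform local convexity gives $h(z)\to f(y)$. Hence $f$ and $h$ together form a continuous extension.

## 4. Shrinkable sets and selections

We call a convex set $C$ in a metric space *shrinkable* if for every nonvoid finite $A\subset C$ and every $\delta>0$ there are convex sets $C_0,\dots,C_m\subset C$ with

$$A\subset C_0,\qquad C_{l-1}\subset U_\delta(C_l)\quad(1\le l\le m),\qquad\operatorname{diam}C_m<\delta.$$

This condition concerns sets only. No map from $C_{l-1}$ to $C_l$ is given.

THEOREM 4.1. *Let* $(X,d)$ *be a metric space and* $\mathscr Q$ *a hull system such that*

(a) $\mathscr Q$ *has d-small hulls.*

(b) *Every convex set is shrinkable.*

*Then the completion of every convex set is homotopically trivial.*

*If, in addition,* $\mathscr Q$ *is uniformly locally convex, then these completions are absolute retracts.*

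PROOF. Assume $(H_k)$. Let $C$ be convex, $f\colon S^k\to\widehat C$ continuous, $\eta>0$, and $\delta=\delta(k,\eta)$. By compactness there is a finite $A\subset C$ with $\operatorname{dist}(f(z),A)<\delta$ for all $z$. Choose $C_0,\dots,C_m$ for $A$ and $\delta/2$. Then every point of $\widehat C_{l-1}$ has distance less than $\delta$ from $C_l$.

Starting from $f_{-1}=f$, Lemma 3.3 successively yields continuous maps $f_l\colon S^k\to\widehat C_l\subset\widehat C$, $0\le l\le m$, with $d(f_{l-1}(z),f_l(z))<\eta$ for all $z$. As $\operatorname{diam}\widehat C_m<\eta$, the map $f_m$ differs by less than $\eta$ from a constant map into $\widehat C$. By Remark 3.2 a), the maps $f_m,f_{m-1},\dots,f_{-1}$ have $\eta$-fillings in $\widehat C$.

Now Lemma 3.4 gives $(H_{k+1})$. Hence $(H_k)$ holds for all $k$. The last assertion follows from Lemma 3.5.

We can now remove assumptions (b) and (c) from Theorem C.

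THEOREM 4.2. *Let X be a metric space with a connected uniform hull system.*

a) *The completion of every convex set is an absolute retract.*

b) *If Z is paracompact, then every lower semicontinuous map* $\Phi$ *from Z into the complete convex subsets of X has a continuous selection.*

PROOF. a) We verify that every convex $C$ is shrinkable. Let $x_1,\dots,x_p\in C$ and $\delta>0$. Choose $\gamma>0$ with $\operatorname{co}U_\gamma(D)\subset U_\delta(D)$ for all convex $D$. Since $C$ is connected, we can pass from the tuple $(x_1,\dots,x_p)$ to $(x_1,\dots,x_1)$ in finitely many steps, each of which replaces one entry by a point of $C$ at distance less than $\gamma$.

Let $C_0,\dots,C_m$ be the hulls of the successive tuples. The entries which generate $C_{l-1}$ lie in $U_\gamma(C_l)$, so $C_{l-1}\subset U_\delta(C_l)$. Moreover $C_m=\{x_1\}$. Thus Theorem 4.1 applies, and $(H_k)$ holds for all $k$.

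b) We follow Michael's scheme [16]. Choose $0<\delta_n\le2^{-n}$ such that finite sets of diameter less than $2\delta_n$ have hulls of diameter less than $2^{-n}$. Choose $\gamma_n>0$ with $\operatorname{co}U_{\gamma_n}(D)\subset U_{\delta_n/2}(D)$ for all convex $D$. We construct continuous maps $h_n\colon Z\to\widehat X$ with $\operatorname{dist}(h_n(z),\Phi(z))<\delta_n$.

At stage $n$, let $G_x$, $x\in X$, be the set of all $z\in Z$ with

$$\operatorname{dist}(x,\Phi(z))<\gamma_n\quad\text{and, if }n>1,\quad d(x,h_{n-1}(z))<\delta_{n-1}.$$

These sets are open and cover $Z$. Lemma 3.1 b), applied to a subordinate partition of unity, gives a continuous $h_n$ with $h_n(z)\in[A_z]$, where $A_z$ is a finite subset of $\{x\colon z\in G_x\}$. The first condition yields $\operatorname{dist}(h_n(z),\Phi(z))\le\delta_n/2$. For $n>1$ the second yields $\operatorname{diam}A_z<2\delta_{n-1}$, and hence

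$$d(h_n(z),h_{n-1}(z))\le2^{-(n-1)}+\delta_{n-1}\le 4\cdot2^{-n}.$$

So $(h_n)$ converges uniformly to a continuous $h$ with $h(z)\in\widehat{\Phi(z)}=\Phi(z)$.

Theorem 4.2 applies, for instance, to all spaces of Example 2.2. In the following application of Theorem 4.1 no continuity of the hull operator is assumed.

COROLLARY 4.3. *Let X be a nonvoid complete metric space. Suppose that for all* $x\ne y$ *there is a* $z\notin\{x,y\}$ *with*

$$d(x,z)+d(z,y)=d(x,y)\quad\text{and}\quad d(u,z)\le\max\{d(u,x),d(u,y)\}\ \text{ for all }u\in X.$$

*Then X and all nonvoid intersections of closed balls are absolute retracts. Every continuous map* $X\to X$ *with relatively compact image has a fixed point.*

PROOF. Let $\mathscr Q$ consist of $X$ and all intersections of closed balls. It is uniformly locally convex, since $\operatorname{diam}\operatorname{co}A\le2\operatorname{diam}A$. A convex set $C$ is complete and contains a point strictly between any two distinct points of $C$. By Menger's theorem [15], any two of its points are therefore joined by a metric segment in $C$.

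Let $A\subset C$ be finite, $u\in A$, $r=\operatorname{diam}A$, and $r/m<\delta$. Using segments towards $u$ we see that the sets $C_l=\{x\in C\colon d(u,x)\le r(1-l/m)\}$ satisfy $C_{l-1}\subset U_\delta(C_l)$. Thus $C$ is shrinkable, and Theorem 4.1 applies. The fixed point assertion holds in every absolute retract [9].

Every complete convex metric space in the sense of Takahashi [20] satisfies this hypothesis. The versions of Schauder's theorem in [21] and [1] impose additional uniqueness or continuity conditions on the convex structure.

REMARK 4.4. The circle is not homotopically trivial. Hence Example 2.4 shows that (a) cannot be omitted in Theorem 4.1, and Example 2.3 shows the same for (b). By Example 2.3, uniform local convexity does not suffice for Theorem 4.2 a).

QUESTION 4.5. Is Theorem 4.2 b) true for every uniformly locally convex hull system whose convex sets are shrinkable?

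## 5. Compact spaces

In this section $X$ is a compact Hausdorff space and $\mathscr Q$ is a closed connected hull system, for example the system $\mathscr K_I(X)$ of an interval space.

A convex set $C$ is *rigid* if there are open sets $G_1,\dots,G_p$ such that $C$ meets each of them, while no proper convex subset of $C$ does. This means that $C$ is isolated among its convex subsets in the Vietoris topology. We call $C$ *critical* if it is rigid and is not the union of two proper convex subsets. Convex singletons are critical, and so is the whole circle in Example 2.3.

If $d$ is a continuous pseudometric on $X$ and $C$ is convex, then by compactness $\widehat C$ is simply the image of $C$. The following lemma is a homotopy counterpart of the Mayer–Vietoris arguments used for convexities with half-spaces (compare [23]).

LEMMA 5.1. *Let d be a continuous pseudometric such that* $\mathscr Q$ *has d-small hulls, and assume* $(H_k)$. *If a convex set C is the union of two* $(k,\eta)$-*fillable convex sets* $C_1,C_2$, *then C is* $(k,\eta)$-*fillable.*

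PROOF. Put $C_0=C_1\cap C_2$. By connectedness, $C_0\neq\emptyset$, and every convex subset of $C$ which misses $C_0$ lies in $C_1$ or in $C_2$.

Let $f\colon S^k\to\widehat C$ be continuous. Take $K$ and $\varphi$ from Lemma 3.3 with $D=C$, and put $P_\sigma=\operatorname{co}\varphi(\sigma)$. Triangulate $B^{k+1}$ as the cone $L$ over the barycentric subdivision of $K$. We define $\psi$ on the vertices of $L$. The apex is mapped into $C_0$. The barycentre of $\sigma$ is mapped into $P_\sigma\cap C_0$ if this set is nonvoid, and into $P_\sigma$ otherwise.

Apart from the apex, the vertices of a simplex $\tau\in L$ are the barycentres of a chain $\sigma_0\subset\dots\subset\sigma_j$. Those $P_{\sigma_l}$ which miss $C_0$ are contained in the largest of them, and this one lies in $C_1$ or in $C_2$. All other vertices of $\tau$ are mapped into $C_0$. Hence $\psi(\tau)\subset C_1$ or $\psi(\tau)\subset C_2$.

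Let $s$ be a map on the $k$-skeleton of $L$ carried by $\psi$. It maps the boundary of each $(k+1)$-simplex into $\widehat C_1$ or into $\widehat C_2$, where it has an $\eta$-filling. By Remark 3.2 b), $s|S^k$ has an $\eta$-filling in $\widehat C$. For $z\in\sigma\in K$ we have $s(z)\in\widehat P_\sigma$, so $d(s(z),f(z))<\eta$ by (1). Now apply Remark 3.2 a).

LEMMA 5.2. *Let d be a continuous pseudometric such that* $\mathscr Q$ *has d-small hulls. If* $\widehat C$ *is homotopically trivial for every critical C, then* $(H_k)$ *holds for all k.*

PROOF. Assume $(H_k)$, fix $\eta>0$, and put $\delta=\delta(k,\eta)$. Let $\mathscr B$ be the system of convex sets which are not $(k,\eta)$-fillable. By Lemma 3.4 it suffices to show $\mathscr B=\emptyset$. From Lemma 3.3 and Remark 3.2 a) we obtain, for convex $D$,

$$(3)\qquad C\in\mathscr B,\quad D\subset C\subset U_\delta(D)\quad\Longrightarrow\quad D\in\mathscr B.$$

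Suppose $\mathscr B\ne\emptyset$. By compactness, the intersection $D$ of a nonvoid chain in $\mathscr B$ is nonvoid, and the open set $U_\delta(D)$ contains a member of the chain. So $D\in\mathscr B$ by (3). By Zorn's lemma $\mathscr B$ has a minimal element $C$.

Cover $C$ by finitely many open $d$-balls of radius $\delta/2$ with centres in $C$. A convex $D\subset C$ which meets all of them satisfies $C\subset U_\delta(D)$. By (3) and minimality, $D=C$. Thus $C$ is rigid. By Lemma 5.1 and minimality it is critical. But then $\widehat C$ is homotopically trivial, which contradicts $C\in\mathscr B$.

THEOREM 5.3. *Let X be a compact metrizable space with a closed, connected, locally convex hull system. Then the following are equivalent.*

(1) *Every critical set is contractible.*

(2) *Every convex set is an absolute retract.*

*In this case, every map* $\Phi$ *with closed graph from X into the convex subsets of X has a point* $x\in\Phi(x)$.

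PROOF. Let $d$ be a metric for $X$, so that $\widehat C=C$ for convex $C$. By Lebesgue's covering lemma, $\mathscr Q$ is uniformly locally convex. Hence (1)$\Rightarrow$(2) follows from Lemmas 5.2 and 3.5. The converse holds because absolute retracts are contractible.

By the theorem of Eilenberg and Montgomery [5], a map with closed graph from a compact absolute retract into its nonvoid acyclic compact subsets has a fixed point. This gives the last assertion.

We turn to spaces which need not be metrizable or locally convex.

THEOREM 5.4. *Let X be a compact Hausdorff space with a closed connected hull system such that*

(a) *Hulls are small.*

(b) *Every critical set is a singleton.*

*Then for all* $x_1,\dots,x_p\in X$ *and every continuous pseudometric* $\rho$ *on X there is a* $\rho$-*continuous map* $s\colon\Delta_p\to X$ *with*

$$s(\lambda)\in\operatorname{co}\{x_l\colon\lambda_l>0\}\quad\text{for all }\lambda\in\Delta_p.$$

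PROOF. 1. Let $\rho'$ be a continuous pseudometric, $q\in\mathbf N$, and $\varepsilon>0$. By (a) there is an open cover $V_1,\dots,V_N$ of $X$ such that any $q$ points from one $V_j$ have a hull of $\rho'$-diameter less than $\varepsilon$. Take a subordinate partition of unity $(\beta_j)$ and put $\rho''(x,y)=\max_j|\beta_j(x)-\beta_j(y)|$. Then $\rho''\le1$, and every set of $\rho''$-diameter less than $1/N$ lies in some $V_j$.

2. Start with $\rho_0=\rho$ and apply step 1 repeatedly, for all $q$, all rational $\varepsilon$, and all pseudometrics obtained so far. This produces countably many pseudometrics $\rho_1,\rho_2,\ldots\le1$. Then $d=\sum_{l\ge0}2^{-l}\rho_l$ is continuous and $d\ge\rho$.

Given $q$ and $\varepsilon$, choose $M$ with $2^{-M}<\varepsilon/2$. By construction there is a $\delta>0$ such that any $q$ points of $d$-diameter less than $\delta$ have a hull of $\rho_l$-diameter less than $\varepsilon/4$ for all $l\le M$. This hull has $d$-diameter less than $\varepsilon$. So hulls are $d$-small.

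3. By (b) and Lemma 5.2, $(H_k)$ holds for all $k$. Lemma 3.1 b) gives a continuous $h\colon\Delta_p\to\widehat X$ such that $h(\lambda)$ lies in the image of $\operatorname{co}\{x_l\colon\lambda_l>0\}$. Let $s(\lambda)$ be any preimage of $h(\lambda)$ in this hull. Since $\rho\le d$, the map $s$ is $\rho$-continuous.

COROLLARY 5.5. *Let X be as in Theorem 5.4.*

a) *Let* $x_1,\dots,x_p\in X$, *and let* $F_1,\dots,F_p$ *be closed sets with* $\operatorname{co}\{x_l\colon l\in J\}\subset\bigcup_{l\in J}F_l$ *for all* $J\neq\emptyset$. *Then* $\bigcap_lF_l\ne\emptyset$.

b) *If the hull system is locally convex, then every continuous* $f\colon X\to X$ *has a fixed point.*

PROOF. For all $x_1,\dots,x_p\in X$ and every continuous $\beta\colon X\to\Delta_p$ there is a point

$$(4)\qquad z\in\operatorname{co}\{x_l\colon\beta_l(z)>0\}.$$

Indeed, take $s$ from Theorem 5.4 with $\rho(x,y)=|\beta(x)-\beta(y)|$. By Brouwer's theorem $\beta\circ s$ has a fixed point $\lambda$, and $z=s(\lambda)$ satisfies (4).

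a) Otherwise there is a partition of unity with $\beta_l=0$ on $F_l$, and (4) contradicts the hypothesis.

b) Otherwise every $x$ has an open neighbourhood $G_x$ such that $f(G_x)$ lies in a convex set $N_x$ disjoint from $G_x$. Take a cover by nonvoid open sets $V_1,\dots,V_p$ such that, for every $z$, the union of those $V_l$ which contain $z$ lies in some $G_x$. Let $\beta$ be a subordinate partition of unity, $y_l\in V_l$, and $x_l=f(y_l)$. The point $z$ of (4) and all $y_l$ with $\beta_l(z)>0$ lie in one $G_x$. Then (4) gives $z\in N_x\cap G_x$, which is impossible.

Condition 5.4 (b) is usually easy to verify.

PROPOSITION 5.6. *In each of the following cases every critical set is a singleton.*

a) *For all* $x\ne y$ *there are convex sets* $S_1,S_2$ *with* $S_1\cup S_2=X$, $x\notin S_2$, $y\notin S_1$. *In this case* $\mathscr Q$ *is also locally convex.*

b) *Singletons are convex, and all maps* $(x_1,\dots,x_p)\mapsto\operatorname{co}\{x_1,\dots,x_p\}$ *are continuous in the Vietoris topology. In this case* $\mathscr Q$ *also has small hulls.*

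c) $\mathscr Q=\mathscr K_I(X)$, *and there exists a continuous strictly quasiconcave function w on X.*

d) $\mathscr Q=\mathscr K_I(X)$, *the* $\mathscr C_I(X)$-*hulls of finite sets are closed, and every closed convex C has an extreme point, i.e. a point* $e\in C$ *with* $C-\{e\}\in\mathscr C_I(X)$.

PROOF. Suppose that $C$ is critical and has more than one point. Let $G_1,\dots,G_p$ be as in the definition of rigidity.

a) Taking $x,y\in C$ we get the forbidden decomposition $C=(C\cap S_1)\cup(C\cap S_2)$. In general, $S_1$ is a closed convex neighbourhood of $x$ which misses $y$. Local convexity follows by compactness.

b) Let $E\subset C^p$ be the set of tuples whose hull is $C$. By rigidity, $E$ consists of the tuples whose hull meets every $G_l$, so it is nonvoid and open in $C^p$. If the hull of a tuple misses a point of $C$, then so do the hulls of nearby tuples; hence $E$ is closed. As $C^p$ is connected, $E$ contains the constant tuples, a contradiction. Continuity at constant tuples gives small hulls.

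c) Let $\mu=\min_Cw$. By Remark 2.1, $C\cap\{w>\mu\}$ is dense in $C$. So for some $\alpha>\mu$ the proper convex subset $C\cap\{w\ge\alpha\}$ meets every $G_l$.

d) As $C$ has no isolated point, we can choose $x_l\in G_l\cap C-\{e\}$. The $\mathscr C_I(X)$-hull of these points is closed, meets every $G_l$, and lies in $C-\{e\}$.

Case a) is the separation condition used in [17], [23]. The other cases involve no half-spaces. For example, by c) and Theorem 5.3, a compact metrizable interval space with locally convex $\mathscr K_I(X)$ is an absolute retract as soon as it carries one continuous strictly quasiconcave function.

## 6. Noncooperative games

Let $\Gamma=(X_1,\dots,X_n;a_1,\dots,a_n)$ be a game with payoffs $a_i\colon X_1\times\dots\times X_n\to\mathbf R$. We write $Y_i=\prod_{j\ne i}X_j$ and $x=(x_i,x_{-i})\in X_i\times Y_i$. A point $x$ is an *equilibrium* if $a_i(x)\ge a_i(u,x_{-i})$ for all $i$ and all $u\in X_i$.

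For strictly quasiconcave functions there is a substitute for Theorem 5.4 which needs no assumption on hulls. Its first step is of a kind familiar from vector maximization on linear spaces (compare [2]).

LEMMA 6.1. *Let X be a compact Hausdorff interval space, and let* $w_1,\dots,w_m$ *be continuous and strictly quasiconcave. For all* $x_1,\dots,x_p\in X$ *and* $\varepsilon>0$ *there is a continuous* $s\colon\Delta_p\to X$ *with*

$$w_j(s(\lambda))\ge\min\{w_j(x_l)\colon\lambda_l>0\}-\varepsilon\quad\text{for all }\lambda\in\Delta_p,\ j\le m.$$

PROOF. 1. For $t\in\mathbf R^m$ put $C(t)=\bigcap_j\{w_j\ge t_j\}$ and $C^*(t)=\bigcap_j\{w_j>t_j\}$. Let $T=\{t\colon C^*(t)\ne\emptyset\}$. By Remark 2.1 and strict quasiconcavity, for $t\in T$ the set $C^*(t)$ is dense in $C(t)$, and $w_1$ attains its maximum on $C(t)$ at exactly one point $c(t)$.

We show that $c$ is continuous on $T$. By compactness it suffices to consider a net $t^\nu\to t$ in $T$ with $c(t^\nu)\to x$, and to prove $x=c(t)$. Clearly $x\in C(t)$. Every $z\in C^*(t)$ eventually lies in $C(t^\nu)$, so $w_1(z)\le w_1(x)$. By density, $x$ maximizes $w_1$ on $C(t)$.

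2. Let $M=\max_{j,l,l'}|w_j(x_l)-w_j(x_{l'})|$, and define a continuous $\tau\colon\Delta_p\to\mathbf R^m$ by

$$\tau_j(\lambda)=\min_{l\le p}\Big\{w_j(x_l)+M\Big(1-\frac{\lambda_l}{\max_{r}\lambda_r}\Big)\Big\}-\varepsilon.$$

If $\lambda_l$ is a largest coordinate of $\lambda$, then $x_l\in C^*(\tau(\lambda))$. So $\tau$ maps into $T$. By the choice of $M$ we have $\tau_j(\lambda)\ge\min\{w_j(x_l)\colon\lambda_l>0\}-\varepsilon$. Hence $s=c\circ\tau$ has the required properties.

THEOREM 6.2. *Let* $X_1,\dots,X_n$ *be nonvoid compact Hausdorff spaces, and let* $a_1,\dots,a_n$ *be continuous. Suppose that each player i satisfies one of the following conditions.*

(a) $X_i$ *carries a closed connected hull system with small hulls whose critical sets are singletons, and every* $a_i(\cdot,y)$, $y\in Y_i$, *is quasiconcave.*

(b) $X_i$ *is an interval space, and every* $a_i(\cdot,y)$, $y\in Y_i$, *is strictly quasiconcave.*

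*Then* $\Gamma$ *has an equilibrium.*

PROOF. 1. By compactness, the functions $b_i(y)=\max_{u\in X_i}a_i(u,y)$ and the pseudometrics

$$\rho_i(u,u')=\max_{j\le n}\ \max_{y\in Y_i}|a_j(u,y)-a_j(u',y)|,\qquad u,u'\in X_i,$$

are continuous. Fix $\varepsilon>0$. Choose $x_{i1},\dots,x_{ip}\in X_i$ such that every point of $X_i$ has $\rho_i$-distance less than $\varepsilon$ from one of them. There is a $\rho_i$-continuous map $s_i\colon\Delta_p\to X_i$ with

$$(5)\qquad a_i(s_i(\lambda),y)\ge\min\{a_i(x_{il},y)\colon\lambda_l>0\}-3\varepsilon\quad\text{for all }\lambda\in\Delta_p,\ y\in Y_i.$$

In case (a) this follows from Theorem 5.4. In case (b), the functions $a_i(\cdot,y)$ form a compact set in the supremum norm, and we apply Lemma 6.1 to a finite $\varepsilon$-net $w_1,\dots,w_m$ of this set.

2. For each $y\in Y_i$, at least one of the numbers

$$\max\{0,\ a_i(x_{il},y)-b_i(y)+\varepsilon\},\qquad l\le p,$$

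is positive. Dividing them by their sum we obtain a point $\beta_i(y)\in\Delta_p$. For $\lambda=(\lambda^1,\dots,\lambda^n)\in(\Delta_p)^n$ put $x(\lambda)=(s_1(\lambda^1),\dots,s_n(\lambda^n))$. Each $\beta_i$ is continuous with respect to $\sum_{j\ne i}\rho_j$. Hence

$$\lambda\mapsto\big(\beta_i(x(\lambda)_{-i})\big)_{i\le n}$$

is a continuous map of $(\Delta_p)^n$ into itself, and it has a fixed point $\lambda$.

Put $x=x(\lambda)$. If $\lambda^i_l>0$, then $a_i(x_{il},x_{-i})>b_i(x_{-i})-\varepsilon$. So (5) yields

$$a_i(x)\ge b_i(x_{-i})-4\varepsilon\quad\text{for all }i.$$

3. The points with this property form nonvoid compact sets which decrease as $\varepsilon\downarrow0$. Every point of their intersection is an equilibrium.

By Proposition 5.6 b), condition (a) covers Theorem B. By Proposition 5.6 a), it covers Radul's equilibrium theorem [17; Theorem 3] for normal convexities with convex singletons.

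EXAMPLE 6.3. Let $X_1=X_2$ be the circle of Example 2.3, and put

$$a_1(x,y)=\max\{0,\tfrac15-d(x,y)\},\qquad a_2(x,y)=\max\{0,\tfrac15-d(x+\tfrac12,y)\}.$$

In either variable, every nonvoid level set is the circle or an arc of length at most $2/5$. So the payoffs are continuous and quasiconcave in each variable. The unique best replies are $x=y$ and $y=x+1/2$, and there is no equilibrium. Thus neither the condition on critical sets in 6.2 (a) nor the strictness in 6.2 (b) can be omitted, although Theorem A needs neither.

## References

[1] D. Ariza-Ruiz, C. Li and G. López-Acedo, The Schauder fixed point theorem in geodesic spaces, *J. Math. Anal. Appl.*, **417** (2014), 345–360.

[2] J. Benoist, Contractibility of the efficient set in strictly quasiconcave vector maximization, *J. Optim. Theory Appl.*, **110** (2001), 325–336.

[3] G. Debreu, A social equilibrium existence theorem, *Proc. Nat. Acad. Sci.*, **38** (1952), 886–893.

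[4] J. Dugundji, An extension of Tietze's theorem, *Pac. J. Math.*, **1** (1951), 353–367.

[5] S. Eilenberg and D. Montgomery, Fixed point theorems for multi-valued transformations, *Amer. J. Math.*, **68** (1946), 214–222.

[6] K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, *Proc. Nat. Acad. Sci.*, **38** (1952), 121–126.

[7] F. Forgó and I. Joó, Fixed point and equilibrium theorems in pseudoconvex and related spaces, *J. Global Optim.*, **14** (1999), 27–54.

[8] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.*, **3** (1952), 170–174.

[9] A. Granas and J. Dugundji, *Fixed point theory*, Springer (New York, 2003).

[10] C. D. Horvath, Extension and selection theorems in topological spaces with a generalized convexity structure, *Ann. Fac. Sci. Toulouse Math.* (6), **2** (1993), 253–269.

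[11] C. D. Horvath, Topological convexities, selections and fixed points, *Topology Appl.*, **155** (2008), 830–850.

[12] I. Joó, On some convexities, *Acta Math. Hung.*, **54** (1989), 163–172.

[13] J. Kindler and R. Trost, Minimax theorems for interval spaces, *Acta Math. Hung.*, **54** (1989), 39–49.

[14] H. König, A general minimax theorem based on connectedness, *Arch. Math.*, **59** (1992), 55–64.

[15] K. Menger, Untersuchungen über allgemeine Metrik, *Math. Ann.*, **100** (1928), 75–163.

[16] E. Michael, Continuous selections I, *Ann. Math.*, **63** (1956), 361–382.

[17] T. Radul, Nash equilibrium with Sugeno payoff, arXiv:1502.07259.

[18] D. Repovš and P. V. Semenov, Continuous selections of multivalued mappings, arXiv:1401.2257.

[19] L. L. Stachó, Minimax theorems beyond topological vector spaces, *Acta Sci. Math.*, **42** (1980), 157–164.

[20] W. Takahashi, A convexity in metric space and nonexpansive mappings I, *Kōdai Math. Sem. Rep.*, **22** (1970), 142–149.

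[21] L. A. Talman, Fixed points for condensing multifunctions in metric spaces with convex structure, *Kōdai Math. Sem. Rep.*, **29** (1977), 62–70.

[22] M. van de Vel, A selection theorem for topological convex structures, *Trans. Amer. Math. Soc.*, **336** (1993), 463–496.

[23] M. van de Vel, *Theory of convex structures*, North-Holland (Amsterdam, 1993).

[24] A. D. Wallace, A theorem on acyclicity, *Bull. Amer. Math. Soc.*, **67** (1961), 123–124.

[25] Wu Wen-Tsün, A remark on the fundamental theorem in the theory of games, *Sci. Rec., New Ser.*, **3** (1959), 229–233.
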